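# Sharp Recovery Thresholds for Rank-one Sign Tensors under Slice-sparse Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much signal is needed in the low-rank plus sparse tensor model of Cai, Li and Xia when the low-rank part is $\theta\,x_1\otimes\cdots\otimes x_m$, with $x_j\in\{\pm1\}^d$ and $m\ge3$. The sparse part shifts at most an $\alpha$-fraction of every slice and does not depend on the noise. For standard Gaussian noise and fixed $\alpha\in(0,1/4)$, the sign tensor becomes exactly recoverable at
$$\theta=\frac{\arcsin\{2\alpha/(1-2\alpha)\}}{\sqrt{m\log d}}.$$
A polynomial-time algorithm attains this threshold, constant included, without knowing the noise distribution. The statistical-computational gap of tensor PCA therefore disappears. Under the tensor PCA conjecture, a gap of exactly $\sqrt{2(m-1)/m}$ remains for list recovery. For polynomially small $\alpha$, we find the sharp statistical thresholds for a class of heavy-tailed noise that includes Student's $t$, and we locate the Gaussian ones within a factor $2/\sqrt\pi$.

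## 1 Introduction

Tensor PCA is a standard example of a problem whose statistical and computational limits appear to differ. Suppose that a rank-one tensor of order $m$ and dimension $d$ has entries $\pm\theta$ and is observed in standard Gaussian noise. Exhaustive search estimates it once $\theta\gg d^{-(m-1)/2}$, while known polynomial-time methods need $\theta\gtrsim d^{-m/4}$ (Richard and Montanari, 2014; Zhang and Xia, 2018).

To account for outliers, Cai, Li and Xia (2021) add a sparse tensor that occupies at most an $\alpha$-fraction of each slice. They analyze Riemannian gradient descent with gradient pruning under a signal-to-noise condition that they call "mild and perhaps minimal". For the signal above, the condition requires $\theta\gtrsim\sqrt{\alpha\log d}$. This raises two questions: what is the minimal condition, and does the computational gap survive the corruption?

In this paper, we answer both questions for rank-one tensors of spikiness one, that is, multiples of rank-one sign tensors. The answers come from two particular features of their model.

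First, the sparse tensor is a parameter, so corrupted entries still carry noise. An adversary can erase the signal from the low frequencies of the characteristic function of the data, but not from the high ones. What remains behaves like an uncorrupted tensor PCA problem. For Gaussian noise and fixed $\alpha$, its amplitude is roughly $\exp\{-h^2/(2\theta^2)\}$, where $\sin h=\alpha/(1-\alpha)$. A polynomial gap in this amplitude is only a constant-factor gap in $\theta$.

Second, the corruption budget is set slice by slice. Two rank-one sign tensors can differ on exactly half of every slice, and the adversary can spend its whole budget there. This creates an obstruction at the doubled rate $2\alpha$. For Gaussian noise and fixed $\alpha$, it is stronger than the computational obstruction.

### 1.1 Our Contributions

We prove lower bounds with explicit constants for exact recovery and list recovery, and we match them with one algorithm. The constants are sharp for Gaussian noise when $\alpha=d^{-o(1)}$. For noise with polynomial tails and a regular, rapidly decaying characteristic function, they are also sharp for polynomially small $\alpha$. The computational lower bounds follow from a reduction from uncorrupted tensor PCA, and they are our only conditional results.

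| Work | Signal | Amplitude |
|---|---|---|
| Cai, Li and Xia (2021), Theorem 5.1 | low Tucker rank | assumes $\theta\gtrsim\sqrt{\alpha\log d}$ |
| Shen and Xia (2023) | low Tucker rank | error bound is informative for $\theta\gtrsim\alpha$ |
| This paper | rank-one sign tensor | sharp threshold $\arcsin\{2\alpha/(1-2\alpha)\}/\sqrt{m\log d}$ |

*Table 1: Comparison for standard Gaussian noise and small $\alpha=d^{-o(1)}$.*

We also locate the point at which the gap reopens. If the noise is the sum of a Gaussian and an independent Student's $t$ variable, exact recovery has no gap for $\alpha=d^{-a}$ with $0<a\le m/6$. Under the conjecture, it has a constant-factor gap for $m/6<a<m/4$.

For purely Gaussian noise and polynomially small $\alpha$, we do not find the exact constant. An interpolation formula with unevenly spaced nodes gives statistical bounds that differ by the factor $2/\sqrt\pi<1.13$.

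### 1.2 Notations and Preliminaries

Tensors lie in $\mathbb R^{d\times\cdots\times d}$, have fixed order $m\ge3$, and are indexed by $\omega$. A mode-$j$ *slice* is the set of $d^{m-1}$ indices with a given $j$-th coordinate. We write $\mathcal M_j$ for the mode-$j$ matricization, $\circ$ for the entrywise product and $\mathbf 1$ for the all-ones tensor. Scalar functions act entrywise. Limits are taken as $d\to\infty$, and $c,C$ denote positive constants that do not depend on $d$.

## 2 Rank-one plus Sparse Tensor Model

Let $\mathbb X=\{x_1\otimes\cdots\otimes x_m:x_j\in\{\pm1\}^d\}$. This is a group under $\circ$ with $2^{m(d-1)+1}$ elements. Let $\mathbb S_\alpha$ be the set of tensors with at most $\alpha d^{m-1}$ non-zero entries in each slice. We observe
$$A=\theta X+S+Z,\qquad X\in\mathbb X,\quad S\in\mathbb S_\alpha .$$
The tensor $S$ is deterministic, with support $\Omega^*$. The entries of $Z$ are i.i.d. with a symmetric density $p$ and characteristic function $\varphi$. The signal has singular value $\theta d^{m/2}$. The target is $X$, while $\theta$ and $S$ are nuisance parameters.

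*Exact recovery at level $t$* means finding $X$ with probability $1-o(1)$, uniformly over $X$, $S$ and $\theta\in[t,2^d]$. The upper limit only keeps the bit length of $\theta$ polynomial. *List recovery at level $t$* means producing, in the same sense, a list of polynomial size that contains $X$. We call $t$ the *threshold* of a task if, for every fixed $\delta\in(0,1)$, the task is possible at level $(1+\delta)t$ and impossible at level $(1-\delta)t$.

**Assumption 1** (Sparsity). $\alpha=d^{-a+o(1)}$ for a constant $0\le a<(m-1)/2$, and $\limsup\alpha<1/4$.

**Assumption 2** (Noise). The function $\varphi$ is positive, and smooth away from $0$. There is $\beta>0$ such that, as $\xi\to\infty$,
$$\varphi(\xi)=e^{-(1+o(1))\xi^\beta/2},\qquad |\varphi^{(j)}(\xi)|\le e^{-(1+o(1))\xi^\beta/2}\quad\text{for each fixed }j .$$

**Assumption 3** (Needed for the sharp lower bounds). Either $a=0$, or $p(x)\ge c(1+|x|)^{-C}$ for all $x$.

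**Example 2.1.** Standard Gaussian noise satisfies Assumption 2 with $\beta=2$. The following laws satisfy Assumption 2 and also have polynomial tails:

- a standard Gaussian plus an independent Student's $t$ variable, with $\beta=2$;
- the symmetric stable law with $\varphi(\xi)=e^{-|\xi|^\beta/2}$ and $\beta<2$;
- Student's $t_\nu$ divided by $2\sqrt\nu$, for which $\varphi(\xi)\propto|\xi|^{\nu/2}K_{\nu/2}(|\xi|/2)$ and $\beta=1$.

The computational lower bounds use the following form of the tensor PCA conjecture. For evidence on it and its close variants, see Zhang and Xia (2018), Brennan and Bresler (2020), Dudeja and Hsu (2020) and Fu and Sohn (2026).

**Conjecture 1.** Fix $c>0$. Let $X$ be uniform on $\mathbb X$ and let $W$ have i.i.d. standard Gaussian entries. Given $d^{-m/4-c}X+W$, every polynomial-time algorithm, even with polynomial advice, finds $X$ with probability $o(1)$.

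## 3 Estimating by Sine Transforms and Convex Projection

Since the noise is symmetric,
$$\mathbb E\sin\{\xi(y+Z_\omega)\}=\varphi(\xi)\sin(\xi y)\qquad\text{for all }y,\xi\in\mathbb R. \tag{3.1}$$
Thus clean and corrupted entries are damped by the same factor. Define
$$h(\epsilon)=\arcsin\frac{\epsilon}{1-\epsilon}.$$
Suppose $\limsup\alpha<1/4$. Put $h_1=(1+\delta)h(\alpha)$ and $h_2=(1+\delta)h(2\alpha)$, where the constant $\delta>0$ is small enough that $h_2\le\pi/2$. Then $\sin h_1\ge(1+c)\alpha/(1-\alpha)$, and likewise for $h_2$ with $2\alpha$. Hence there is a constant $\eta>0$ with
$$\alpha\Big(1+\frac1{\sin h_1}\Big)\le1-3\eta,\qquad \alpha\Big(1+\frac1{\sin h_2}\Big)\le\frac12-3\eta. \tag{3.2}$$
Set $\gamma=\eta/(8m)$ and $R=\lceil8\eta^{-2}\log(1/\gamma)\rceil$.

### 3.1 Bounded Projection

After the sine transform, the corruption may carry almost as much $\ell_1$ mass as the signal. It may also be very spiky, and it is buried in much larger noise. We control it by projecting onto bounded tensors of low complexity.

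Call a compact convex set $\mathbb K\supset\mathbb X$ *admissible* if it is closed under $\circ$. For an integer $K\ge1$, put
$$\mathbb B_K=\{M\in K\mathbb K:\|M\|_{\ell_\infty}\le1\}.$$
We use two admissible sets. The first, $\mathbb K_{m-1}$, is the convex hull of $\mathbb X$.

For the second, write $\omega=(i,j,l)\in[n]\times[n]\times[n_0]$, where $n=d^{\lfloor m/2\rfloor}$ and $n_0=d^m/n^2\in\{1,d\}$. Let $\mathbb K_{m/2}$ consist of the tensors $M_{ijl}=\langle a_{ij},c_l\rangle$, where $a_{ij},b_{ii'},b'_{jj'},c_l$ are unit vectors with
$$\langle a_{ij},a_{i'j'}\rangle=\langle b_{ii'},b'_{jj'}\rangle\qquad\text{whenever }(i,j)\ne(i',j').$$
One-dimensional vectors show that this set contains $\mathbb X$. Tensor products of vectors show that it is closed under $\circ$. The constraints are linear in the Gram matrix, so projection onto $\mathbb B_K$ is a semidefinite program of polynomial size.

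### 3.2 Pairwise Tests

For distinct $X',X''\in\mathbb X$, Lemma 7.3 supplies a set $J$ of slices of one mode, depending only on the unordered pair. It has one of two properties.

- *Far pair:* $|J|\ge\gamma d$, and the tensors disagree on at least half of each slice in $J$.
- *Near pair:* $|J|=1$, and they disagree on at least a $(1-\eta)$-fraction of that slice.

Let $D$ be the set of disagreements within these slices. Given amplitudes $\theta',\theta''$, take $\xi=2h_2/(\theta'+\theta'')$ for a far pair and $\xi=2h_1/(\theta'+\theta'')$ for a near pair. With the mask $\Xi_3$ defined below, we say that $(\theta',X')$ *beats* $(\theta'',X'')$ if
$$\sum_{\omega\in D}(\Xi_3)_\omega\sin\Big\{\xi\Big(X'_\omega A_\omega-\frac{\theta'-\theta''}2\Big)\Big\}>0. \tag{3.3}$$
Swapping the candidates changes the sign of this sum, so they cannot beat each other.

**Algorithm 1.** *Input:* $A$, $\alpha$, $\delta$, a level $t$, and $k\in\{m/2,\,m-1\}$.

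1. Assign each index independently and uniformly to one of three parts. Let $\Xi_l$ be three times the indicator of part $l$. Let $\mathbb G=\{t(1+1/d)^i:i\ge0\}\cap[t,2^d]$.
2. For every $\theta'\in\mathbb G$, every power of two $\tau'\in[d^{-m},1]$, and every integer $K\le K_*$, compute the Euclidean projection $M$ of $\Xi_1\circ\sin(h_1A/\theta')/\tau'$ onto $\mathbb B_K$. Here $\mathbb K=\mathbb K_k$, and $K_*$ is the constant in Lemma 7.1.
3. For each such $M$ and each mode $j$, form every vector $\hat x_j$ that is the sign of a signed sum of $R$ columns of $\mathcal M_j(M)$, with repetitions allowed.
4. For each tuple $(\hat x_1,\dots,\hat x_m)$, let $\tilde x_j$ be the sign of the contraction of $\Xi_2\circ\sin(h_1A/\theta')$ with all $\hat x_l$, $l\ne j$. Add $\tilde x_1\otimes\cdots\otimes\tilde x_m$ to a list $\mathbb L$.
5. Find a candidate in $\mathbb G\times\mathbb L$ that beats every candidate with a different sign tensor. Call its sign tensor $\hat X$. If there is none, choose $\hat X$ arbitrarily.

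*Output:* $\mathbb L$ and $\hat X$.

The list has polynomial size, and for $k=m/2$ the running time is polynomial. The degrees grow as $\delta$ decreases, so the algorithm is meant for locating thresholds rather than for practical use.

## 4 General Guarantees and Lower Bounds

The guarantee for Algorithm 1 needs no moments and no knowledge of $p$. Write $\underline\varphi(B)=\min_{0\le\xi\le B}\varphi(\xi)$.

**Theorem 4.1.** *Let the noise be symmetric, $\limsup\alpha<1/4$ and $t\ge2^{-d}$. Suppose that, for a constant $c>0$,*
$$\alpha\,\underline\varphi(h_1/t)\ge d^{-k/2+c}. \tag{4.1}$$
*Then $\mathbb L$ achieves list recovery at level $t$. If in addition*
$$\alpha\,\underline\varphi(h_2/t)\ge d^{-m/2+c}, \tag{4.2}$$
*then $\hat X$ achieves exact recovery at level $t$.*

For $k>2a$, define
$$\vartheta(\epsilon,k)=\frac{h(\epsilon)}{\{(k-2a)\log d\}^{1/\beta}} .$$
The following lower bounds hold even when $\theta$ and $p$ are known.

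**Theorem 4.2.** *Suppose Assumptions 1–3 hold, and fix $\delta\in(0,1)$.*

*(a) If $\theta=(1-\delta)\vartheta(2\alpha,m)$, every estimator satisfies*
$$\sup_{X,S}\mathbb P\big(\|\hat X-X\|_{\rm F}\ge0.7\|X\|_{\rm F}\big)\ge\tfrac12-o(1).$$

*(b) If $\theta=(1-\delta)\vartheta(\alpha,m-1)$, every list of polynomial size satisfies $\inf_{X,S}\mathbb P(X\in\mathbb L)\to0$.*

*(c) Suppose $a<m/4$ and Conjecture 1 holds. If $\theta=(1-\delta)\vartheta(\alpha,m/2)$, the conclusion of (b) holds for every list computed in polynomial time.*

**Corollary 4.3.** *Under Assumptions 1–3, the thresholds are as follows. The last column requires $a<m/4$, and its lower bounds assume Conjecture 1.*

| Task | All estimators | Polynomial time |
|---|---|---|
| List recovery | $\vartheta(\alpha,m-1)$ | $\vartheta(\alpha,m/2)$ |
| Exact recovery | $\max\{\vartheta(2\alpha,m),\vartheta(\alpha,m-1)\}$ | $\max\{\vartheta(2\alpha,m),\vartheta(\alpha,m/2)\}$ |

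*The upper bounds do not need Assumption 3.*

*Remarks on the conditions.* The constant $1/4$ in Assumption 1 cannot be raised. For fixed $\alpha>1/4$, exact recovery fails at every amplitude, as noted in the proof of Theorem 4.2(a). The lower bounds also apply to every larger class of low-rank tensors that contains $\theta\mathbb X$. The upper bounds are specific to rank-one sign tensors.

## 5 Applications

### 5.1 Gaussian Tensor Robust PCA

The function $h$ is convex and vanishes at $0$, so $h(2\alpha)\ge2h(\alpha)$. When $\beta=2$ and $a=0$, it follows that $\vartheta(2\alpha,m)\ge\sqrt2\,\vartheta(\alpha,m/2)$. Corollary 4.3 therefore gives the following result.

**Theorem 5.1.** *Let the noise be standard Gaussian, $\alpha=d^{-o(1)}$ and $\limsup\alpha<1/4$. The threshold for exact recovery is*
$$\frac{\arcsin\{2\alpha/(1-2\alpha)\}}{\sqrt{m\log d}},$$
*and it is attained in polynomial time. The threshold for list recovery is $h(\alpha)/\sqrt{(m-1)\log d}$. Under Conjecture 1, the polynomial-time threshold for list recovery is $\sqrt{2(m-1)/m}$ times larger.*

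For polynomially small $\alpha$, Gaussian noise violates Assumption 3. A different construction loses only a small factor.

**Theorem 5.2.** *Let the noise be standard Gaussian, and let Assumption 1 hold with $a>0$. Then parts (a) and (b) of Theorem 4.2 hold with $\theta$ multiplied by $\sqrt\pi/2$. In particular, for $a\le m/6$, exact recovery is possible in polynomial time at level $(1+\delta)\vartheta(2\alpha,m)$, and impossible for any estimator at level $(1-\delta)\frac{\sqrt\pi}2\vartheta(2\alpha,m)$.*

*Comparison with existing literature.* In the setting of Theorem 5.1, the signal condition of Cai, Li and Xia (2021) can be weakened by a factor of order $\log d/\sqrt\alpha$, and no further. Their theorem covers general ranks and also estimates $S$, which ours does not. Shen and Xia (2023) obtain an error proportional to $\alpha$, which is optimal under Huber contamination, where corrupted entries may have any distribution. The tensor PCA theorem of d'Orsi et al. (2022) handles symmetric noise and an adversarial fraction of about $d^{-m/2}$.

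Characteristic functions are an established tool against mean shifts (Cai and Jin, 2010). Kotekal and Gao (2024) found the logarithmic gain for a Gaussian location parameter, up to constants. Diakonikolas et al. (2025) gave an efficient multivariate estimator, and Diakonikolas et al. (2026) characterized the sample complexity for general noise up to constants in the exponent. We borrow Fourier tests and Fourier matching from this work. The constants left open there are what decide, in our problem, whether a computational gap exists.

Our list decoder is related to dense model theorems (Reingold et al., 2008) and to the decoding of direct sum codes (Alev et al., 2020). Step 3 is the exhaustive sampling of Arora, Karger and Karpinski (1999). Lemma 7.2 adapts the spectral certificate of Hopkins, Shi and Steurer (2015).

### 5.2 Tensor Robust PCA under Heavy-tailed Noise

When $\alpha\to0$, we have $h(2\alpha)\sim2h(\alpha)$. Comparing the entries of Corollary 4.3 gives a criterion for the gap.

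**Corollary 5.3.** *Suppose Assumptions 1–3 hold, $\alpha\to0$ and $a<m/4$. If*
$$2^\beta(m/2-2a)\ge m-2a,$$
*the statistical threshold for exact recovery is attained in polynomial time. Otherwise, under Conjecture 1, the ratio of the polynomial-time threshold to the statistical one tends to a finite constant larger than one.*

For Gaussian plus Student's $t$ noise, the criterion reads $a\le m/6$. For Student's $t$ noise alone, it reads $a=0$. For stable noise with $\beta<1$, it never holds.

## References

Alev, V. L., Jeronimo, F. G., Quintana, D., Srivastava, S. and Tulsiani, M. (2020). List decoding of direct sum codes. arXiv:2011.05467.

Arora, S., Karger, D. and Karpinski, M. (1999). Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. System Sci.* 58.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*.

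Cai, J.-F., Li, J. and Xia, D. (2021). Generalized low-rank plus sparse tensor estimation by fast Riemannian optimization. arXiv:2103.08895.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* 38.

Diakonikolas, I., Iakovidis, G., Kane, D. M. and Pittas, T. (2025). Efficient multivariate robust mean estimation under mean-shift contamination. arXiv:2502.14772.

Diakonikolas, I., Iakovidis, G., Kane, D. M. and Liu, S. (2026). Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.

d'Orsi, T., Nasser, R., Novikov, G. and Steurer, D. (2022). Higher degree sum-of-squares relaxations robust against oblivious outliers. arXiv:2211.07327.

Dudeja, R. and Hsu, D. (2020). Statistical query lower bounds for tensor PCA. arXiv:2008.04101.

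Fu, D. and Sohn, Y. (2026). Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.

Hopkins, S. B., Shi, J. and Steurer, D. (2015). Tensor principal component analysis via sum-of-squares proofs. *COLT*.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Reingold, O., Trevisan, L., Tulsiani, M. and Vadhan, S. (2008). Dense subsets of pseudorandom sets. *FOCS*.

Richard, E. and Montanari, A. (2014). A statistical model for tensor PCA. *NeurIPS*.

Shen, Y. and Xia, D. (2023). Quantile and pseudo-Huber tensor decomposition. arXiv:2309.02698.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, A. and Xia, D. (2018). Tensor SVD: Statistical and computational limits. *IEEE Trans. Inform. Theory* 64.

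---

**SUPPLEMENTARY MATERIAL**

## 6 Proofs of Theorems

### 6.1 Proof of Theorem 4.1

Condition (4.1) implies $\alpha d^{m-1}\ge d$. With probability $1-o(1)$, every part $l$ and every slice $\Sigma$ satisfy
$$\sum_{\Sigma\cap\Omega^*}(\Xi_l)_\omega\le(1+o(1))\alpha d^{m-1},\qquad \max_{W\in\mathbb X}\Big|\sum_\Sigma\{(\Xi_l)_\omega-1\}W_\omega\Big|\le Cd^{m/2}=o(d^{m-1}). \tag{6.1}$$
Both bounds follow from Hoeffding's inequality and a union bound, since $\log|\mathbb X|\le md$.

*Step 1: the projection.* Let $\theta'$ be the largest grid point not exceeding $\theta$. Put $\xi=h_1/\theta'$, $s=\sin(\xi\theta)$ and $\tau=s\varphi(\xi)$. Then $s=(1+o(1))\sin h_1\ge\alpha$, so $\tau\ge d^{-k/2+c}$. By (3.1),
$$\mathbb E\sin(\xi A)=\tau(X+E_0),\qquad |E_0|\le(1+1/s)\mathbf 1_{\Omega^*}. \tag{6.2}$$
By (3.2), the average of $|E_0|$ over each slice is at most $1-2\eta$.

Choose the power of two $\tau'$ with $r=\tau/\tau'\in(1/2,1]$, and let $Y=\Xi_1\circ\sin(\xi A)/\tau'$. Taking expectations over both the noise and the partition gives $\mathbb EY=X+E$, where $E=(r-1)X+rE_0$. The slice averages of $|E|$ are at most $1-2r\eta\le1-\eta$.

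The tensor $N=Y-\mathbb EY$ has independent centered entries bounded by $4/\tau$. Lemma 7.2 and Markov's inequality give $\sup_{M\in\mathbb K_k}\langle N,M\rangle=o(d^m)$ with probability $1-o(1)$. By Lemma 7.1, one of the computed tensors $M$ then has the following property. In every mode, the average of $M\circ X$ is at least $\eta/2$ on all but $\gamma d$ slices.

*Step 2: sampling columns.* Write $\mathcal M_j(X)=x_jv^\top$. Draw $R$ independent uniform columns of $\mathcal M_j(M)$, multiply each by the corresponding entry of $v$, and add them. Consider a coordinate whose slice average is at least $\eta/2$. By Hoeffding's inequality, the sum fails to have the sign of $x_j$ there with probability at most $e^{-R\eta^2/8}\le\gamma$. Hence some enumerated $\hat x_j$ differs from $x_j$ in at most $2\gamma d$ coordinates.

*Step 3: the list contains $X$.* Condition on a partition satisfying (6.1) and on the entries of part 1. Fix a tuple from Step 2. The normalized inner product of $\otimes_{l\ne j}\hat x_l$ and $\otimes_{l\ne j}x_l$ is at least $1-4m\gamma=1-\eta/2$.

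Multiply the $i$-th coordinate of the contraction defining $\tilde x_j$ by $x_j(i)$. By (6.1) and (6.2), the result has conditional mean at least
$$\tau d^{m-1}\{1-\eta/2-(1-2\eta)-o(1)\}\ge\eta\tau d^{m-1}.$$
It is a sum of $d^{m-1}$ independent terms bounded by $3$. So it is positive except with probability $\exp(-\eta^2\tau^2d^{m-1}/18)$. Since $k\le m-1$, we have $\tau^2d^{m-1}\ge d^{2c}$. A union bound over $i$ and $j$ shows that $X\in\mathbb L$ with probability $1-o(1)$.

*Step 4: selection.* Condition also on part 2, which fixes $\mathbb L$. Consider the test (3.3) of $(\theta',X)$ against a rival $(\theta'',X'')$. Let $n_J=|J|d^{m-1}$, and let $h_i$ be the angle used.

A clean entry contributes a sine with mean $s'\varphi(\xi)$, where
$$s'=\sin\{h_i+\xi(\theta-\theta')\}=(1+o(1))\sin h_i .$$
A corrupted entry contributes a sine with mean at least $-\varphi(\xi)$. On the slices in $J$, the indicator of $D$ is $(\mathbf 1-X\circ X'')/2$. Therefore (6.1) bounds the conditional mean of (3.3) from below by
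$$s'\varphi(\xi)\,n_J\Big\{\frac{|D|}{n_J}-\alpha\Big(1+\frac1{s'}\Big)-o(1)\Big\}\ge\eta\alpha\varphi(\xi)n_J .$$
The last inequality follows from (3.2), for both far and near pairs.

The test thus fails with probability at most $\exp\{-\eta^2\alpha^2\varphi(\xi)^2n_J/18\}$. Since $\xi\le h_i/t$, this is $\exp(-d^{\Omega(1)})$, by (4.2) for far pairs and by (4.1) for near pairs. There are polynomially many rivals, so $(\theta',X)$ beats all of them with probability $1-o(1)$. In that event $\hat X=X$. ∎

### 6.2 Proof of Theorem 4.2

For a probability measure $\mu$, write $p_\pm(x)=(\mu*p)(\pm x)$ and $\bar p=(p_++p_-)/2$. For $\epsilon\in\{\alpha,2\alpha\}$ and $\theta=(1-\delta)\vartheta(\epsilon,k)$, Lemma 7.4 provides $\mu$ with
$$\mu(\{\theta\})\ge1-(1-c)\epsilon,\qquad \Delta:=\int\frac{(p_+-p_-)^2}{p_++p_-}\le d^{-k-c}. \tag{6.3}$$
We corrupt an entry by drawing $\zeta_\omega\sim\mu$ independently and setting $S_\omega=X_\omega(\zeta_\omega-\theta)$. Then $A_\omega$ has density $p_+$ or $p_-$, according to the sign of $X_\omega$.

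In each construction below, the number of non-zero entries of $S$ in a slice is binomial with mean at most $(1-c/2)\alpha d^{m-1}$. Chernoff's bound gives $S\in\mathbb S_\alpha$ with probability $1-o(1)$. Since $S$ is independent of $Z$, it suffices to prove each bound for the resulting mixture.

*(a)* Take $(\epsilon,k)=(2\alpha,m)$. Let $z$ be a sign vector with $\lfloor d/2\rfloor$ negative entries. Compare $X=\mathbf 1$ with the sign tensor whose first two factors are $z$ and whose other factors are all ones. Their disagreement set occupies a $(1/2+O(1/d))$-fraction of every slice. Under both hypotheses, corrupt only this set.

The squared Hellinger distance between the two laws of $A$ is at most $d^m\Delta\to0$. The two tensors are at distance $(\sqrt2+o(1))d^{m/2}$, so the balls of radius $0.7d^{m/2}$ around them are disjoint. The claim follows.

If $\alpha>1/4$ is fixed, the same construction is allowed with $\mu=(\delta_\theta+\delta_{-\theta})/2$. The two laws then coincide for every $\theta$.

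*(b)* Take $(\epsilon,k)=(\alpha,m-1)$. Draw $X$ uniformly and apply the random corruption to all entries. The mutual information satisfies
$$I(X;A)\le d^m\max_\pm{\rm KL}(p_\pm\|\bar p)\le d^m\Delta/2=o(d).$$
For lists of size at most $d^C$, Fano's inequality gives
$$\mathbb P(X\in\mathbb L)\le\frac{I(X;A)+\log2}{\log(|\mathbb X|/d^C)}\to0 .$$

*(c)* Take $(\epsilon,k)=(\alpha,m/2)$. Lemma 7.4 gives the pointwise bound $|p_+-p_-|\le2d^{-m/4-c}\bar p$. Fix $0<c'<\min(c,1/4)$. Let $G=\lambda X+W$ be an instance of Conjecture 1 with $\lambda=d^{-m/4-c'}$.

With a fresh Gaussian tensor $W'$, form $G_1=(G+W')/\sqrt2$ and $G_2=(G-W')/\sqrt2$. These are independent given $X$. The signs $\sigma_\omega$ of the entries of $G_1$ have conditional means $bX_\omega$, where $b\asymp\lambda$. Draw $A_\omega$ from
$$\bar p+\sigma_\omega\frac{p_+-p_-}{2b}.$$
For large $d$, the pointwise bound shows that this is a probability density. Given $X$, the entries of $A$ are independent with densities $p_+$ or $p_-$, according to the sign of $X_\omega$. So $A$ follows exactly the mixture used in (b), now with the measure $\mu$ for $k=m/2$.

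Run the list algorithm on $A$, and return the member $X'\in\mathbb L\cap\mathbb X$ that maximizes $\langle G_2,X'\rangle$. By Lemma 7.3, distinct sign tensors differ in at least $d^{m-1}/2$ entries. A given rival is therefore preferred to $X$ with probability at most $\exp(-\lambda^2d^{m-1}/8)=\exp(-d^{\Omega(1)})$. The procedure recovers $X$ with probability at least $\mathbb P(X\in\mathbb L)-o(1)$.

Finally, the draws for both possible values of each $\sigma_\omega$ can be made in advance. By averaging, they can be fixed as advice. Conjecture 1 now forces $\mathbb P(X\in\mathbb L)\to0$. ∎

### 6.3 Proofs of Corollary 4.3 and Theorem 5.2

If $t\ge(1+2\delta)\vartheta(\epsilon,k)$, then
$$\{(1+\delta)h(\epsilon)/t\}^\beta\le(1-c)(k-2a)\log d.$$
Assumptions 1 and 2 give $\alpha\underline\varphi((1+\delta)h(\epsilon)/t)\ge d^{-k/2+c'}$. So Theorem 4.1 gives the upper bounds in Corollary 4.3. Theorem 4.2 gives the lower bounds, because exact recovery implies list recovery.

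The proofs of Theorem 4.2(a) and (b) use only (6.3). For Gaussian noise, Lemma 7.5 provides (6.3) at the amplitudes stated in Theorem 5.2. The last claim of that theorem follows because $\vartheta(\alpha,m/2)\le\vartheta(2\alpha,m)$ when $a\le m/6$. ∎

## 7 Technical Lemmas

**Lemma 7.1** (Bounded projection). *For $\eta,\gamma\in(0,1)$, there are constants $K_*$ and $\varepsilon_*>0$ with the following property. Let $\mathbb K$ be admissible and $Y=X+E+N$ with $X\in\mathbb X$. Suppose that every slice average of $|E|$ is at most $1-\eta$, and that $\sup_{M\in\mathbb K}\langle N,M\rangle\le\varepsilon_*d^m$.*

*Then, for some integer $K\le K_*$, the projection $M$ of $Y$ onto $\mathbb B_K$ satisfies the following. In every mode, the average of $M\circ X$ is at least $\eta/2$ on all but $\gamma d$ slices.*

*Proof.* In this proof, inner products and squared norms are divided by $d^m$. The set $\mathbb K$ is symmetric because it contains $-\mathbf 1$. Put
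$$F(M)=\langle X+E,M\rangle-\tfrac12\|M\|^2,\qquad v(K)=\max_{\mathbb B_K}F .$$
Then $v$ is non-decreasing, with values in $[0,2]$.

Let $q=\lceil8/\eta\rceil$, $K_0=1$ and $K_{i+1}=3K_i^q$. Some $i\le i_*:=\lceil4q^2/\gamma\rceil$ satisfies $v(K_{i+1})-v(K_i)\le\gamma/(2q^2)$. Set $K=K_i$, $K_*=K_{i_*}$ and $\varepsilon_*=\gamma/(8q^2K_*)$. The projection $M$ maximizes $F+\langle N,\cdot\rangle$ on $\mathbb B_K$, so
$$F(M)\ge v(K)-2K\varepsilon_*\ge v(3K^q)-\frac{3\gamma}{4q^2}. \tag{7.1}$$

Fix a mode and let $U=M\circ X$. Let $I$ be the indicator of the slices on which $U$ has average below $\eta/2$, and let $\rho$ be their proportion. The tensor $I$ is the average of two members of $\mathbb X$, so $I\in\mathbb K$. Define
$$\psi(u)=1-\Big(\frac{1+u}2\Big)^q,\qquad V=I\circ X\circ\psi(U).$$
For $u\in[-1,1]$,
$$0\le\psi(u)\le\min\{1,\,q(1-u)/2\},\qquad(1-u)\psi(u)\ge1-u-2/q .$$
The first bound gives $\|M+V/q\|_{\ell_\infty}\le1$. Admissibility gives $V\in(1+K^q)\mathbb K$. Hence $M+V/q\in\mathbb B_{3K^q}$.

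The second bound and the assumption on $E$ give
$$\langle X-M+E,V\rangle\ge\rho(1-\eta/2-2/q)-\rho(1-\eta)\ge2\rho/q .$$
Since $\|V\|^2\le\rho$, we get $F(M+V/q)\ge F(M)+\rho/q^2$. Comparison with (7.1) yields $\rho\le3\gamma/4$. The remaining slack shows that it suffices to optimize the objective to accuracy $\gamma/(4q^2)$. ∎

**Lemma 7.2** (Noise bound). *Let $N$ have independent centered entries bounded by $L$. For $k\in\{m/2,m-1\}$,*
$$\mathbb E\sup_{M\in\mathbb K_k}\langle N,M\rangle\le CL\,d^{m-k/2}(\log d)^{1/4}.$$

*Proof.* For $k=m-1$, the sub-Gaussian maximal inequality over $\mathbb X$ gives the bound $CLd^{(m+1)/2}$.

For $k=m/2$, let $N_l=(N_{ijl})_{i,j}$. Let $H_l$ be the $n^2\times n^2$ matrix with entries
$$(H_l)_{(i,i'),(j,j')}=N_{ijl}N_{i'j'l}\,\mathbb 1\{(i,j)\ne(i',j')\}.$$
The Cauchy–Schwarz inequality and the constraints defining $\mathbb K_{m/2}$ give
$$\langle N,M\rangle^2\le n_0\sum_l\Big\|\sum_{i,j}N_{ijl}a_{ij}\Big\|^2\le n_0\Big(\|N\|_{\rm F}^2+n^2\Big\|\sum_lH_l\Big\|\Big).$$

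The matrices $H_l$ are independent and centered, and $\|H_l\|\le\|N_l\|^2+nL^2$. The standard operator norm bound for matrices with independent bounded entries gives $\mathbb E\|N_l\|^4\le CL^4n^2$ (Vershynin, 2018, Theorem 4.4.5). By symmetrization and the matrix Rademacher inequality (Tropp, 2015, Theorem 4.1.1),
$$\mathbb E\Big\|\sum_lH_l\Big\|\le C\sqrt{\log d}\,\Big(\sum_l\mathbb E\|H_l\|^2\Big)^{1/2}\le CL^2n\sqrt{n_0\log d}.$$
Thus $\mathbb E\sup_M\langle N,M\rangle^2\le CL^2(n^2n_0)^{3/2}\sqrt{\log d}$, which proves the claim. ∎

**Lemma 7.3** (Disagreement on slices). *Any two distinct members of $\mathbb X$ form a far pair or a near pair, in the sense of Section 3.2.*

*Proof.* Write their entrywise product as $\pm z_1\otimes\cdots\otimes z_m$, where each sign vector $z_j$ has mean $\bar z_j\ge0$. Its average on the $i$-th mode-$j$ slice is $\pm z_j(i)\prod_{l\ne j}\bar z_l$.

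If the leading sign is negative, take the mode-1 slices with $z_1(i)=1$. If it is positive and some $z_j$ has at least $\gamma d$ negative entries, take the corresponding slices. In both cases there are at least $\gamma d$ slices, each with non-positive average, so the pair is far.

Otherwise, take the slice of any one negative entry of any $z_j$. Its average is at most $-(1-2m\gamma)$, so the pair is near. ∎

**Lemma 7.4** (Hiding a sign). *Suppose Assumptions 1–3 hold. Let $\epsilon\in\{\alpha,2\alpha\}$, $k>2a$ and $\theta=(1-\delta)\vartheta(\epsilon,k)$, with $\delta\in(0,1)$ fixed. For some $c>0$ and all large $d$, there is a probability measure $\mu$ with*
$$\mu(\{\theta\})\ge1-(1-c)\epsilon,\qquad|p_+-p_-|\le d^{-k/2-c}(p_++p_-).$$

*Proof.* Put $h_0=(1-\delta/2)h(\epsilon)$ and $B=h_0/\theta$. For some constants $c_0,c_1>0$,
$$B^\beta=(1+c_0)(k-2a)\log d,\qquad\sin h_0\le(1-3c_1)\frac\epsilon{1-\epsilon}.$$

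*Step 1: cancelling low frequencies.* Let $\pi_j=(j+\frac12)\pi$ for $j\ge0$. Expanding in the orthogonal basis $\{\sin(\pi_jv)\}$ of $L^2[0,1]$ gives
$$\sin(h_0v)=\sum_{j\ge0}(-1)^jw_j\sin(\pi_jv),\qquad w_j=\frac{2h_0\cos h_0}{\pi_j^2-h_0^2}>0.$$
This is a classical interpolation formula of Boas type (Boas, 1954, Chapter 11). The series converges uniformly, so the identity holds for $|v|\le1$. Setting $v=1$ gives $\sum_jw_j=\sin h_0$. The positive measure
$$\nu_0=\delta_\theta+\sum_jw_j\,\delta_{(-1)^{j+1}\pi_j/B}$$
therefore satisfies $\int\sin(\xi y)\,d\nu_0(y)=0$ for $|\xi|\le B$.

*Step 2: localizing.* Choose an even integer $\ell\ge2$. In the polynomial-tail case, take it at least as large as the exponent in Assumption 3. Let
$$g(y)=\Big(\frac{\sin(y/\ell)}{y/\ell}\Big)^\ell.$$
This is the characteristic function of a symmetric variable supported on $[-1,1]$. Also $0\le g\le1$, $g(y)\le C(1+|y|)^{-\ell}$ and $g(\theta)\to1$.

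Put $\nu=g\nu_0/g(\theta)$, and let $\check\nu$ be its reflection. The Fourier transform of $\nu-\check\nu$ vanishes for $|\xi|\le B-1$.

Multiply $\varphi$ by a smooth even cutoff that equals $0$ for $|\xi|\le B-2$ and $1$ for $|\xi|\ge B-1$, with derivatives bounded independently of $B$. Let $f$ be the inverse Fourier transform of the product. Then $(\nu-\check\nu)*p=(\nu-\check\nu)*f$. Assumption 2 and $\ell$ integrations by parts give
$$|f(x)|+|f'(x)|\le\varrho\,(1+|x|)^{-\ell},\qquad\varrho=e^{-(1+o(1))B^\beta/2}.$$
Use the bound on $f'$ for the two atoms $\pm\theta$. For the other atoms, use $g(y)(1+|x-y|)^{-\ell}\le C(1+|x|)^{-\ell}$. This yields
$$|(\nu-\check\nu)*p(x)|\le C(\theta+\sin h_0)\varrho(1+|x|)^{-\ell}\le C\epsilon\varrho(1+|x|)^{-\ell}. \tag{7.2}$$
By the choice of $B$, we have $\epsilon\varrho\le d^{-k/2-2c}$ for some $c>0$.

*Step 3: normalizing.* Add $c_1\epsilon$ times the standard Cauchy law to $\nu$, and normalize to obtain $\mu$. Before normalization, the mass at $\theta$ is $1$ and the remaining mass is at most $(1-c_1)\epsilon/(1-\epsilon)$. Hence $\mu(\{\theta\})\ge1-(1-c_1/2)\epsilon$.

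The Cauchy term is symmetric, so it cancels in $p_+-p_-$. In the polynomial-tail case, $p_+(x)\ge p(x-\theta)/2\ge c(1+|x|)^{-\ell}$. If $a=0$, the Cauchy term gives $p_+(x)\ge d^{-o(1)}(1+|x|)^{-2}$. In either case, (7.2) proves the pointwise bound. ∎

**Lemma 7.5** (Hiding a sign in Gaussian noise). *Let $p$ be the standard Gaussian density, and let Assumption 1 hold with $a>0$. Let $\epsilon\in\{\alpha,2\alpha\}$, $k>2a$ and $\theta=(1-\delta)\frac{\sqrt\pi}2\vartheta(\epsilon,k)$, with $\delta\in(0,1)$ fixed. For large $d$, some probability measure $\mu$ satisfies (6.3).*

*Proof.* Put $B=(1-\delta/2)\epsilon/\theta$. Then $B\theta\to0$, and $\pi B^2/4\ge(1+c)(k-2a)\log d$. On the star-shaped region $\{\operatorname{Re}z^2>-B^2\}$, define
$$\Phi(z)=\int_0^z\sqrt{B^2+w^2}\,dw,$$
using the principal root. Here $|\arg\Phi'|<\pi/4$, so $\operatorname{Im}\Phi$ increases strictly along vertical lines. The zeros of $\cos\Phi$ are therefore the real points $\pm z_j$, where $\Phi(z_j)=\pi_j=(j+\frac12)\pi$. Define
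$$w_j=\frac{2\theta\cos\Phi(\theta)}{(z_j^2-\theta^2)\Phi'(z_j)},\qquad\nu=\delta_\theta+\sum_{j\ge0}w_j\,\delta_{(-1)^{j+1}z_j}.$$
Since $\theta/z_0\to0$, the weights are positive. Let $\mu$ be $\nu$ normalized to mass one.

*Step 1: the total weight.* Consider the terms $1/\{z_j^2\Phi'(z_j)\}$. For fixed $j$, the term equals $(1+o(1))B/\pi_j^2$. Whenever $z_j\le B$, it is at most $2B/\pi_j^2$. The terms with $z_j>B$ sum to $O(1/B)$, because $\pi/\Phi'(z_j)\le z_j-z_{j-1}$.

Since $\sum_j\pi_j^{-2}=1/2$, dominated convergence gives
$$\sum_jw_j=(1+o(1))B\theta=(1-\delta/2+o(1))\epsilon.$$
This proves the first part of (6.3).

*Step 2: a contour.* Let $\Gamma$ be the hyperbola $\{\operatorname{Re}z^2=-B^2/2\}$. On it, $B^2+z^2=-\bar z^2$. Thus $\Phi'(z)=i\bar z$ on the upper branch, and $d\operatorname{Im}\Phi=d|z|^2/2$ along that branch. At its vertex,
$$\operatorname{Im}\Phi(iB/\sqrt2)=\int_0^{B/\sqrt2}\sqrt{B^2-y^2}\,dy=\frac{\pi B^2}8+\frac{B^2}4 .$$
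Using conjugate symmetry for the lower branch, we obtain
$$|\cos\Phi(z)|\ge\sinh|\operatorname{Im}\Phi(z)|\ge c\,e^{\pi B^2/8+|z|^2/2}\qquad(z\in\Gamma). \tag{7.3}$$

*Step 3: an interpolation formula.* Orient $\Gamma$ as the boundary of the region between its branches. Summing the residues at $\pm\theta$ and $\pm z_j$ gives, for real $x$,
$$(\nu-\check\nu)*p(x)=\frac{\theta\cos\Phi(\theta)}{\pi i}\int_\Gamma\frac{p(x-z)\,dz}{(z^2-\theta^2)\cos\Phi(z)}. \tag{7.4}$$

To justify this, close the contour with vertical segments $z=\pm T+iy$, where $\Phi(T)\in\pi\mathbb Z$ and $T\to\infty$. On the right segment, write $\Phi(z)-\Phi(T)=u+iv$. The bound on $\arg\Phi'$ gives $|u|\le|v|$. Also $\operatorname{Re}\sqrt{B^2+z^2}\ge T$, so $|v|\ge T|y|$. Hence
$$|\cos\Phi(z)|^2=\cos^2u+\sinh^2v\ge1-v^2+\sinh^2v\ge c\,e^{2T|y|}.$$
The left segment satisfies the same bound, because $\cos\Phi$ is even. On both segments $|y|\le2T$, so $|p(x-z)/\cos\Phi(z)|\le Ce^{|x|T-T^2/2}$. Their contributions vanish, which proves (7.4).

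*Step 4: the divergence.* A Gaussian integral gives $\int|p(x-z)|^2/p(x)\,dx=e^{|z|^2}$. Apply Minkowski's inequality to (7.4) and use (7.3). The factors $e^{|z|^2/2}$ cancel, leaving
$$\Big(\int\frac{(p_+-p_-)^2}p\Big)^{1/2}\le C\theta e^{-\pi B^2/8}\int_\Gamma\frac{|dz|}{|z|^2}\le C\theta e^{-\pi B^2/8}.$$
Finally,
$$p_+(x)+p_-(x)\ge2\mu(\{\theta\})e^{-\theta^2/2}\cosh(\theta x)\,p(x)\ge p(x).$$
Therefore $\Delta\le C\theta^2e^{-\pi B^2/4}\le d^{-k-c}$, which is the second part of (6.3). ∎
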